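# Suppressing the spectral tails of asymmetric networks by the choice of signs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hubs give sparse random matrices unbounded spectral tails. Valigi, Baron, Neri, Biroli and Cammarota predicted how randomly placed antagonistic links weaken the tail on the real axis. We ask how much more can be gained when the signs are chosen. Consider an Erdős–Rényi graph of fixed mean degree, or a random graph with prescribed degrees having a finite moment of order greater than two, with arbitrary bounded weights. We prove that reversing signs in the rows of the hubs alone can make the limiting fraction of eigenvalues of modulus at least $\omega$ no larger than $\exp(-e^{c\omega^4})$, for large $\omega$. With high probability the spectral radius then falls to $O((\ln\ln N)^{1/4})$, even on scale-free networks with exponent $\gamma>3$. Every network with bounded weights and bounded non-backtracking spectral radius can be re-signed to have spectral radius $O((\ln N)^{1/4})$. On trees with bounded weights we obtain $O((\ln N/\ln\ln N)^{1/4})$. We prove a matching worst-case lower bound for all deterministic rules that fix the signs from the leaves towards the root.

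## 1. Introduction

The linear stability of a large interacting system is governed by the outermost eigenvalues of its interaction matrix [2]. When the interactions form a sparse network, these eigenvalues typically come from a few nodes of high degree. For symmetric Erdős–Rényi graphs this is established rigorously and in great detail [3, 4]. For asymmetric matrices the signs matter as well, since antagonistic and reinforcing links affect the spectrum in different ways [5, 6].

Valigi, Baron, Neri, Biroli and Cammarota [1] quantified this effect with a single-defect approximation. In their theory a hub $i$ produces eigenvalues with $\lambda^2\approx\Phi_i=\sum_jM_{ij}M_{ji}$, and $|\Phi_i|$ is called its effective degree. Each link is antagonistic independently with probability $\epsilon$. On scale-free networks they find that the real tail changes from a power law to a Gaussian as $\epsilon$ passes $1/2$, while the imaginary tail does the opposite. The thinnest tail in their classification has $\ln\rho(\omega)$ of order $-\omega^2\ln\omega$. Their tails thus correspond to a spectral radius of at least order $\sqrt{\ln N/\ln\ln N}$, and to a power of $N$ on scale-free networks.

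This raises the question of how far the cancellation in $\Phi_i$ can be pushed. The usual form of the signing problem, due to Bilu and Linial [7], keeps the matrix symmetric; see [8] and, for recent bounds, [9, 10]. With unit weights, no symmetric or antisymmetric signing has spectral radius below $\sqrt{c_{\max}}$, where $c_{\max}$ is the largest degree. The theory of spectrally arbitrary sign patterns [11] allows asymmetric matrices, but it treats the magnitudes as free. Here the magnitudes are prescribed and only the signs may change.

We show that, for bounded weights, suitable signs almost remove the effect of the hubs. Making $\Phi_i$ vanish is not enough, because the next order of the expansion in [1] then produces large eigenvalues. We therefore balance all orders at once, using a vector-balancing theorem of Banaszczyk [12]. On the Poisson, geometric and power-law ($\gamma>3$) networks of [1], the tails then become doubly exponentially thin in every direction of the complex plane.

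We also prove a limitation. On weighted trees, no deterministic rule that follows the cavity recursion can keep the spectral radius bounded, and we find the exact order of growth for the best such rule. This lower bound does not cover unrestricted choices of signs.

Section 2 defines the model, and Section 3 introduces the balancing step. Section 4 treats trees and proves the lower bound. Section 5 extends the construction to networks with cycles, and Section 6 concludes. Two longer proofs are given in the appendices.

## 2. Weighted networks and their re-signings

Let $A$ be the adjacency matrix of a simple graph on $N$ nodes with degrees $c_i$. We consider matrices $M_{ij}=A_{ij}J_{ij}$ with real weights, and assume throughout that
$$|J_{ij}|\le 1 .$$
The weights are otherwise arbitrary and may depend on the graph. A **re-signing** of $M$ is a matrix $M'$ with $M'_{ij}=\pm M_{ij}$ for each ordered pair. Reversing one of the two entries of a link turns it from reinforcing to antagonistic, or conversely.

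We write $R(M)$ for the spectral radius. The number of eigenvalues of modulus at least $\omega$, counted with algebraic multiplicity, is $n_M(\omega)$.

For random graphs we need a single assumption.

**(H)** There are constants $C_0\ge1$ and $\delta\in(0,1]$, independent of $N$, and numbers $d_i\ge1$, such that for every set $F$ of links
$$\sum_i d_i^{2+\delta}\le C_0N,\qquad \mathbb P(\text{all links of }F\text{ are present})\le C_0\prod_{ij\in F}\frac{d_id_j}{N}.$$

Erdős–Rényi graphs with fixed mean degree $p$ satisfy (H) with $d_i=\max(1,\sqrt p)$.

So do uniform simple graphs with prescribed degrees, if $\sum c_i^{2+\delta}=O(N)$ and the number $m$ of links is of order $N$. Indeed, in the configuration model, $s$ given disjoint pairs of half-edges are all matched with probability
$$\prod_{k<s}(2m-1-2k)^{-1}\le(e/m)^s .$$
There are at most $\prod_{ij\in F}c_ic_j$ ways to realise $F$ by such pairs. The probability of a simple graph stays bounded away from zero when $\sum c_i^2=O(m)$ [17]. We may therefore take $d_i=\max(1,c_i\sqrt{eN/m})$.

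Independent geometric degrees, and independent power-law degrees with $\gamma>3$, meet these conditions with probability tending to one. Our results apply to them after conditioning on the degrees.

## 3. Cancelling the eigenvalues of a hub

### 3.1 Resolvent method

Consider first a rooted tree. Let $T_i$ be the subtree formed by $i$ and its descendants. For a child $j$ of $i$, put $y_j=M_{ij}M_{ji}$. With $w=z^{-2}$, define
$$Q_i(w)=\det(I-M_{T_i}/z),\qquad g_i=\frac{\prod_jQ_j}{Q_i},$$
where $j$ runs over the children of $i$. The Schur complement formula gives the cavity equations in the form
$$g_i=\frac1{1-wh_i},\qquad h_i=\sum_j y_jg_j. \tag{1}$$
Each $Q_i$ is a polynomial in $w$, and $Q_{\rm root}\prod_ig_i=1$. Hence $R(M)\le r^{-1/2}$ whenever every $g_i$ is analytic in $|w|<r$.

At the root, $h_i(0)=\Phi_i$. The higher Taylor coefficients of $h_i$ contain the contributions of the wider network in [1].

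### 3.2 A vanishing effective degree is not enough

Let the root have $2m$ children, each carrying one leaf. On $m$ of these branches let the two links have products $y=+1$ and $y=-1$, in this order. On the other $m$, reverse the order. Every node other than a leaf then has $\Phi_i=0$. Nevertheless, Eq. (1) gives
$$h_{\rm root}=\frac m{1+w}-\frac m{1-w},\qquad Q_{\rm root}=(1-w^2)^{m-1}\bigl(1+(2m-1)w^2\bigr).$$
There are four eigenvalues with $\lambda^4=1-2m$, of modulus of order $N^{1/4}$. We must therefore control the whole function $h_i$.

### 3.3 Balancing all orders at once

For a real power series $f=\sum_{n\ge0}f_nx^n$ and $r>0$, define the Hilbert norm
$$\|f\|_r^2=\sum_{n\ge0}(n+1)^2f_n^2r^{2n}.$$
It increases with $r$. By the Cauchy–Schwarz inequality, $\sum|f_n|r^n\le(\pi/\sqrt6)\|f\|_r$. Combining this with Young's convolution inequality and $n+1\le(k+1)+(n-k+1)$, we get
$$\sup_{|x|\le r}|f|\le2\|f\|_r,\qquad \|fg\|_r\le3\|f\|_r\|g\|_r,\qquad \|xf\|_r\le2r\|f\|_r. \tag{2}$$
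The last inequality follows directly from the definition. Summing a geometric series gives
$$\|f\|_r\le\tfrac14\quad\Longrightarrow\quad\|(1-f)^{-1}\|_r\le2. \tag{3}$$

The next lemma shows that a small loss of radius buys a bound independent of the number of neighbours.

**Lemma 1.** *Let $0<r'<r$ and $\|f_j\|_r\le b$ for $j=1,\dots,m$. There are signs $s_j$ with*
$$\Bigl\|\sum_js_jf_j\Bigr\|_{r'}\le\frac{b}{\sqrt{1-(r'/r)^2}}.$$

*Proof.* Banaszczyk [12] proved that finitely many vectors in a centred ellipsoid of $\mathbb R^k$ with semi-axes $\alpha_n$ have a signed sum of Euclidean length at most $(\sum\alpha_n^2)^{1/2}$. In orthonormal coordinates for $\|\cdot\|_{r'}$, the hypothesis places the $f_j$ in the ellipsoid with $\alpha_n=b(r'/r)^n$. Apply the theorem to the first $k$ coordinates. Some choice of signs works for infinitely many $k$, and this choice satisfies the claim. ∎

## 4. Example: trees

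A **cavity rule** assigns a re-signing to every weighted rooted tree, considered up to isomorphism, subject to one condition: on each subtree $T_i$, the signs are those that the rule assigns to $T_i$ alone. Thus the links below a node are signed using complete knowledge of its subtree, and are never revised. Such a rule is deterministic, but its computational cost is unrestricted.

### 4.1 A bound independent of the degrees

**Theorem 2.** *There is a cavity rule that gives $R(M')\le5t^{1/4}$ on every tree with fewer than $(t+1)!$ nodes and weights $|J_{ij}|\le1$.*

*Proof.* Say that $i$ has rank $k$ if $k!\le|T_i|<(k+1)!$, and put $r_k=1/(24\sqrt k)$. Working upwards, we arrange that $\|g_i\|_{r_k}\le2$ at every node of rank $k$. Nodes of rank $1$ are leaves, where $g_i=1$.

Let $i$ have rank $k\ge2$. Its children of smaller rank satisfy $\|y_jg_j\|_{r_{k-1}}\le2$. Since $1-(r_k/r_{k-1})^2=1/k$, Lemma 1 gives a signed sum of these terms with norm at most $2\sqrt k$ at radius $r_k$.

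There are at most $k$ children of rank $k$. Add their terms one at a time, choosing each sign so that the inner product with the current sum is not positive. Each addition raises the squared norm by at most $4$. Therefore
$$\|h_i\|_{r_k}\le\sqrt{8k},\qquad \|wh_i\|_{r_k}\le2\sqrt8/24<1/4,$$
and Eq. (3) completes the induction.

All $g_i$ are analytic in $|w|<r_t$, so $R(M')\le r_t^{-1/2}<5t^{1/4}$. ∎

### 4.2 A matching lower bound

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For every cavity rule and every $t\ge2$, there is a tree with at most $t!+1$ nodes and symmetric weights in $(0,1]$ on which the rule gives $R(M')\ge ct^{1/4}$.*

By Theorems 2 and 3, the best worst-case spectral radius that a cavity rule can achieve on trees with at most $N$ nodes is
$$\Theta\bigl((\ln N/\ln\ln N)^{1/4}\bigr).$$
The proof iterates a volume argument, in the spirit of the determinant bound of Lovász, Spencer and Vesztergombi [13].

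*Proof.* For a tree signed by the rule, let $g$ denote the function (1) at its root.

*Step 1: growth of a determinant.* For each $k$ we construct $k$ trees with at most $k!$ nodes each. Form the $k\times k$ matrix whose rows are the first $k$ Taylor coefficients of their functions $g^{(1)},\dots,g^{(k)}$. Let $D_k$ be the absolute value of its determinant. A single node gives $D_1=1$. We show that one can achieve
$$D_{k+1}\ge(k/47)^{k/2}D_k. \tag{4}$$

Join the $k$ trees to a new root by symmetric links with products $y\in(0,1]^k$. The new tree has at most $1+k\cdot k!\le(k+1)!$ nodes. The rule returns a vector $x(y)$ of signed products, with $|x_j|=y_j$. Let $X$ be the closure of the set of all these vectors. The $2^k$ coordinate reflections of $X$ cover $[-1,1]^k$, so $\operatorname{vol}X\ge1$.

The map from $x$ to the first $k$ coefficients of $h=\sum_jx_jg^{(j)}$ is linear and multiplies volumes by $D_k$. Next, the coefficient of $w^n$ in $(1-wh)^{-1}$ equals the coefficient of $w^{n-1}$ in $h$, plus a polynomial in earlier coefficients of $h$. This second map is a volume-preserving homeomorphism of $\mathbb R^k$. Hence the attainable coefficients of $w,\dots,w^k$ at the new root are dense in a compact set $Y$ with $\operatorname{vol}Y\ge D_k$.

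Let $\xi_0,\dots,\xi_k$ be independent and uniform on $Y$, with covariance matrix $\Sigma$. Expanding the determinant with rows $(1,\xi_i)$ gives the classical identity
$$\mathbb E\,[\det(1,\xi_i)_{i=0}^k]^2=(k+1)!\det\Sigma .$$
The Gaussian maximises entropy at fixed covariance, so $\det\Sigma\ge(2\pi e)^{-k}(\operatorname{vol}Y)^2$. Since $(k+1)!\ge(k/e)^k$ and $2\pi e^2<47$, some $k+1$ attainable points satisfy Eq. (4). Iterating,
$$\ln D_t\ge\tfrac14t^2\ln t-O(t^2). \tag{5}$$

*Step 2: from coefficients to eigenvalues.* Let $R_*$ be the supremum of the spectral radii that the rule produces on trees with at most $t!+1$ nodes and symmetric weights in $(0,1]$. A single unit link shows that $R_*\ge1$.

Take any of the $t$ trees at the last stage of Step 1. Its function $g=\prod_jQ_j/Q_{\rm root}$ is analytic and has no zeros in $|w|<R_*^{-2}$. Attach a new root by a unit link, to which the rule gives a sign $s$. The polynomial of the enlarged tree is $Q_{\rm root}(1-swg)$, so $1-swg$ has no zeros in this disc either.

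The function $\varphi=\sqrt{1-swg}$, with $\varphi(0)=1$, is therefore analytic and omits the value $0$. It also omits $-1$, because $wg$ vanishes only at the origin. Schottky's theorem [14] states that an analytic function on a disc that omits two given values is bounded on the concentric disc of half the radius, by a constant depending only on those values and its value at the centre. Thus $|wg|\le C$ for $|w|\le R_*^{-2}/2$, with $C$ absolute.

By Cauchy's estimate, the coefficient of $w^n$ in $g$ has modulus at most $C(2R_*^2)^{n+1}$. Consequently
$$D_t\le t!\,C^t(2R_*^2)^{t(t+1)/2}.$$
Comparison with Eq. (5) gives $\ln R_*\ge\frac14\ln t-O(1)$. ∎

### 4.3 The tail left by a cavity rule

**Corollary 4.** *Consider an Erdős–Rényi graph of fixed mean degree $p>0$. Root its tree components in any way and re-sign them by a cavity rule. For every such rule there are symmetric weights in $[0,1]$, depending on the graph, such that for all large $\omega$*
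$$\liminf_{N\to\infty}N^{-1}\mathbb E\,n_{M'}(\omega)\ge\exp\bigl(-e^{C\omega^4\ln\omega}\bigr).$$
*If $p<1$, the rule of Theorem 2 makes the corresponding $\limsup$ at most $\exp(-e^{c\omega^4\ln\omega})$, for all large $\omega$ and all weights $|J_{ij}|\le1$.*

*Proof.* For each $t\ge2$, join the roots of two copies of the tree in Theorem 3 by a link of weight zero, and call the result $S_t$. However $S_t$ is rooted, one copy is a subtree with its original root. So the rule gives spectral radius at least $ct^{1/4}$ on $S_t$.

Give each component of the graph an independent label $t$, with probability $2^{1-t}$. Assign it the weights of $S_t$ if it has the shape of $S_t$, and unit weights otherwise. A fixed tree on $n$ nodes occurs as a component with limiting density at least $p^{n-1}e^{-pn}/n!$. Take $t$ of order $\omega^4$ and $n\le2(t!+1)$ to obtain the lower bound.

For $p<1$, all but $o(N)$ nodes lie in tree components, and component sizes have an exponential tail [18]. By Theorem 2, a tree component contributes to $n_{M'}(\omega)$ only if it has at least $e^{c\omega^4\ln\omega}$ nodes. This gives the upper bound. ∎

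## 5. Networks with cycles: general theory

### 5.1 Peeling the network

A general network has no root towards which to work. We instead remove nodes in rounds, in a weighted variant of the orderings used for generalised colouring numbers [15].

Fix $K\ge1$, put $\mu=1/(6K)$, and let $U_0$ be the set of all nodes. A **$t$-bridge** is a self-avoiding path between two distinct nodes of $U_t$ with no interior node in $U_t$. A bridge of length $\ell$ has **load** $\mu^{\ell-1}$. Let $\kappa_t(v)$ be the total load of the $t$-bridges starting at $v$, and set
$$U_{t+1}=\{v\in U_t:\kappa_t(v)>K\}.$$
In particular, $U_1$ consists of the nodes of degree greater than $K$. Nodes of $U_t\setminus U_{t+1}$ have **round** $t$. Nodes that are never removed have round $\infty$.

Call a self-avoiding path of positive length **rising** if every node except the last has a finite round, no larger than the round of the last node.

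**Lemma 5.** *(a) The sum of $\mu^{\rm length}$ over the rising paths from any given node is at most $1/5$.*

*(b) The $t$-bridges that begin with a given path of length $\ell\ge1$ have total load at most $\mu^{\ell-1}$.*

*Proof.* Consider a rising path from a node of round $s$. Cut it at the first subsequent node of round at least $s$. The first piece is an $s$-bridge, and these contribute at most $\mu K=1/6$ in total. The remainder is empty or rising. The largest of the sums in (a), say $S$, thus satisfies $S\le(1+S)/6$, which proves (a).

In (b), either the given path ends in $U_t$ and is the only possible bridge, or the rest of each bridge is a rising path. Apply (a) in the second case. ∎

The next result reduces the spectral problem to estimating the sets $U_t$. It is proved in Appendix A.

**Proposition 6.** *Every $M$ has a re-signing $M'$, differing from $M$ only in rows of nodes of degree greater than $K$, such that for all $t\ge0$*
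$$n_{M'}(\omega_t)\le\sum_{v\in U_t}c_v,\qquad \omega_t=300\sqrt K\,(t+K^2)^{1/4}. \tag{6}$$
*In particular, $R(M')<\omega_t$ if $U_t$ is empty.*

### 5.2 Arbitrary networks

Let $\beta$ be the larger of $1$ and the spectral radius of the non-backtracking matrix of the graph. This spectral radius is the exponential growth rate of the number of walks that never immediately reverse a step. A network can have arbitrarily large hubs and bounded $\beta$; for example, every tree has $\beta=1$.

**Theorem 7.** *There is an absolute constant $C$ such that every network with weights $|J_{ij}|\le1$ has a re-signing with*
$$R(M')\le C\bigl(\beta+\sqrt\beta\,(\ln N)^{1/4}\bigr).$$

*Proof.* Take $K=16\beta$. By Proposition 6, it suffices to show that $|U_{t+1}|\le|U_t|/2$ for all $t$.

Suppose this fails. Join each pair of nodes in $U_t$ by an edge whose weight is the total load of the bridges between them. The total edge weight exceeds $K|U_t|/4$. Repeatedly deleting nodes of weighted degree at most $K/4$ therefore leaves a non-empty set $U'$ in which all weighted degrees exceed $K/4$.

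By Lemma 5(b), forbidding one initial link at a node of $U'$ still leaves bridges to $U'$ of total load at least $K/4-1\ge3\beta$. Concatenate $k$ such bridges, each time forbidding the link just used. The resulting walks are non-backtracking. They are distinct, since their visits to $U_t$ determine the decomposition into bridges.

The graph has at most $C'(2\beta)^\ell$ non-backtracking walks of length $\ell$, with $C'$ independent of $\ell$. Hence
$$(3\beta)^k\le C'\sum_{\ell\ge k}\mu^{\ell-k}(2\beta)^\ell\le2C'(2\beta)^k,$$
which is false for large $k$. ∎

### 5.3 Poisson, geometric and power-law networks

On random networks the peeling is much faster. Appendix B proves the following estimate.

**Lemma 8.** *Under (H), there is $K_0=K_0(C_0,\delta)$ such that for $K\ge K_0$, large $N$ and all $t\ge1$,*
$$\mathbb E|U_t|\le C\bigl(N\,4^{-(1+\delta)^{t-1}}+N^{-\delta/8}\bigr),$$
*where $C$ depends only on $C_0$ and $\delta$.*

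**Theorem 9.** *Assume (H) and fix $K\ge K_0$. For any weights $|J_{ij}|\le1$ there is a re-signing $M'$, differing from $M$ only in rows of nodes of degree greater than $K$, such that*
$$\mathbb P\bigl(R(M')\le C(\ln\ln N)^{1/4}\bigr)\longrightarrow1 \tag{7}$$
*and*
$$\limsup_{N\to\infty}N^{-1}\mathbb E\,n_{M'}(\omega)\le\exp\bigl(-e^{c\omega^4}\bigr)\qquad\text{for all }\omega\ge\omega_*. \tag{8}$$
*The positive constants $c$, $C$ and $\omega_*$ depend only on $C_0$, $\delta$ and $K$.*

*Proof.* Use the re-signing of Proposition 6. Take the least $t$ with $(1+\delta)^{t-1}\ge\log_2N$, so that $t=O(\ln\ln N)$. Lemma 8 gives $\mathbb E|U_t|\to0$, and Eq. (7) follows.

Applying (H) to single links and to pairs of links at a node gives $\mathbb E\sum_vc_v^2\le2C_0^4N$. For fixed $t$, Eq. (6), the Cauchy–Schwarz inequality and Lemma 8 then give
$$\limsup_{N\to\infty}N^{-1}\mathbb E\,n_{M'}(\omega_t)\le C\,2^{-(1+\delta)^{t-1}}.$$
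For large $\omega$, the largest $t$ with $\omega_t\le\omega$ is at least a constant times $\omega^4$. This proves Eq. (8). ∎

### 5.4 Discussion

**Few signs need to change.** In Theorem 9 the expected number of reversed entries is at most
$$\mathbb E\sum_{c_v>K}c_v\le2C_0^4N/K.$$
Start, for example, from the adjacency matrix of a power-law network with $\gamma>3$. An arbitrarily small fraction of well-placed antagonistic links then gives Eqs. (7) and (8), with constants depending on that fraction. With random placement, [1] predicts that more than half of the links must be antagonistic before the real tail ceases to be a power law.

**Limits of the construction.** The bound on the weights cannot simply be dropped, since an isolated link has eigenvalues of modulus $|J_{ij}J_{ji}|^{1/2}$ whatever its signs. Condition (H) excludes power laws with $\gamma\le3$. Finally, with unit weights every re-signing has operator norm at least $\sqrt{c_{\max}}$. The hubs can therefore still amplify perturbations over short times.

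## 6. Conclusion

For bounded weights, the hub tails of [1] depend on the signs being chosen at random. With suitable signs, Poisson, geometric and power-law networks with $\gamma>3$ all satisfy the same doubly exponential form of bound.

For cavity rules on weighted trees, the optimal spectral radius is determined up to a constant factor. By Corollary 4, no method that uses such a rule on tree components can raise the exponent $4$ in Eq. (8) for all bounded weights.

It remains open whether every tree with bounded weights has some re-signing with spectral radius below an absolute constant. Every finite tree occurs as a component of large Erdős–Rényi graphs, so removing their tails entirely would require a positive answer. Theorem 3 shows that the signs in a subtree would then have to depend on the rest of the tree.

## Appendix A. Proof of Proposition 6

Order the nodes by increasing round, breaking ties arbitrarily. Let $W_t$ be the complement of $U_t$; it is an initial segment of this order. Call a walk **reduced** if, between any two visits to the same node, it visits a larger node. Subwalks and reversals of reduced walks are reduced, and the largest node of a reduced walk is visited only once.

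### A.1 Counting reduced walks

Give a walk of length $\ell$ the weight $\nu^\ell$, where $\nu=\mu/2=1/(12K)$. For $a<b$, let $L(a,b)$ be the total weight of the reduced walks from $a$ to $b$ in which all nodes except the last are smaller than $b$ and have finite round. Let $P(a,b)$ be the sum of $\mu^{\rm length}$ over the rising paths from $a$ to $b$. We claim that
$$L(a,b)\le P(a,b),\qquad\text{and hence}\qquad\sum_{b>a}L(a,b)\le\tfrac15. \tag{9}$$

We prove this by induction on $b$, together with a second statement: if $b$ has finite round, the reduced closed walks at any node that use only nodes $\le b$ have total weight at most $2$.

Erase the loops of a walk counted by $L(a,b)$. This decomposes it into a rising path of some length $\ell$ and one reduced closed walk at each of the first $\ell$ nodes of that path. These closed walks use only nodes of finite round smaller than $b$. By induction, the walks that give a fixed path have total weight at most $(2\nu)^\ell=\mu^\ell$. Thus $L(a,b)\le P(a,b)$.

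For the second statement, cut a non-trivial reduced closed walk at $a$ at its largest node $b'$, where $a<b'\le b$. By Lemma 5(a), the total weight, including the trivial walk, is at most
$$1+\sum_{a<b'\le b}L(a,b')^2\le1+\tfrac1{25}.$$
This completes the induction.

### A.2 Expansion of the resolvent

Put $u=1/z$. For an initial segment $S$, let $G^S=(I-uM'_S)^{-1}$, regarded as a formal power series in $u$. Let $g_v=G^{\le v}_{vv}$. The Schur complement formula gives
$$g_v=\frac1{1-\Sigma_v},\qquad\Sigma_v=u^2\sum_{j,k<v}M'_{vj}G^{<v}_{jk}M'_{kv},\qquad\det(I-uM'_S)\prod_{v\in S}g_v=1. \tag{10}$$
Moreover,
$$G^S_{xy}=\sum u^\ell\prod_{i=1}^{\ell}M'_{x_{i-1}x_i}\prod_{i=0}^{\ell}g_{x_i}, \tag{11}$$
where the sum runs over the reduced walks $x=x_0,\dots,x_\ell=y$ in $S$.

To verify Eq. (11), add the next node $v$ to $S$. For $x,y\in S$, the block inverse formula adds the term $u^2(G^SM')_{xv}\,g_v\,(M'G^S)_{vy}$. This accounts exactly for the reduced walks through $v$. The same formula gives the entries with $x=v$ or $y=v$.

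### A.3 Choice of the signs

Let
$$r_t=\frac1{150\sqrt K\,(t+K^2)^{1/4}},$$
so that $12r_t\le\nu$. We treat the nodes of finite round in increasing order. At a node $v$ of round $t$, we change only the signs of entries $M_{vj}$ with $j\in W_t$. Rows of round $0$ or $\infty$ are thus unchanged, and later choices do not affect $g_v$. We arrange inductively that
$$\|g_v\|_{r_t}\le2\qquad\text{for every }v\text{ of round }t. \tag{12}$$

By Eq. (2), a product of $u^\ell$ and at most $\ell$ factors $g_a$ with $\|g_a\|_r\le2$ has norm at most $(12r)^\ell$. For $\ell\ge1$ and $12r\le\nu$, this is at most $(12r/\nu)\nu^\ell$.

Insert Eq. (11) into Eq. (10), and separate the walks that stay in $W_t$:
$$\Sigma_v=u\sum_{j\in W_t}M'_{vj}\psi_j+E_v,\qquad\psi_j=u\sum_{k\in W_t}G^{W_t}_{jk}M_{kv}.$$

Each closed walk contributing to $E_v$ has a largest interior node $b<v$ of round $t$. Cutting it at $b$ gives two walks counted by $L(b,v)$, after reversing one of them. Since $b$ and $v$ have the same round, $P(b,v)=P(v,b)$. For every choice of signs, therefore,
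$$\|E_v\|_{r_t}\le\sum_bP(v,b)^2\le\tfrac1{25}.$$

If $t=0$, there is no other term. Let $t\ge1$ and $n=t+K^2$. The functions $\psi_j$ do not depend on the signs in row $v$, and they involve only factors $g_a$ from earlier rounds. By Eq. (9),
$$\|\psi_j\|_{r_{t-1}}\le\frac{12r_{t-1}}\nu L(j,v)\le29Kr_{t-1}.$$
We have $1-(r_t/r_{t-1})^2=1-\sqrt{1-1/n}\ge1/(2n)$ and $r_{t-1}\le2r_t$. Lemma 1 therefore supplies signs for which
$$\Bigl\|u\sum_{j\in W_t}M'_{vj}\psi_j\Bigr\|_{r_t}\le116\,Kr_t^2\sqrt{2n}=\frac{116\sqrt2}{150^2}<\frac1{100}.$$
Hence $\|\Sigma_v\|_{r_t}<1/4$, and Eq. (3) gives Eq. (12).

### A.4 Counting eigenvalues

Fix $t$, and write $U=U_t$ and $W=W_t$. By Eqs. (11) and (12), the Schur complement
$$S(u)=I-uM'_{UU}-u^2M'_{UW}G^WM'_{WU}$$
is analytic in a neighbourhood of $|u|\le r_t$. On this disc $|g_a|\le4$ for all $a\in W$. Equation (9) then bounds every absolute row sum of $uG^WM'_{WU}$ by $1/5$.

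The absolute sum of row $v$ of $S(u)$ is thus at most $1+c_v\le2^{c_v}$. Hence
$$|\det S(u)|\le2^{\sum_{v\in U}c_v},\qquad\det S(0)=1.$$
By Jensen's formula, $\det S$ has at most $\sum_{v\in U}c_v$ zeros in $|u|\le r_t/2$.

Finally, $\det S=\det(I-uM')\prod_{a\in W}g_a$. Every eigenvalue $\lambda$ with $|\lambda|\ge2/r_t=\omega_t$ therefore gives such a zero at $u=1/\lambda$, with at least the same multiplicity. This proves Eq. (6). ∎

## Appendix B. Proof of Lemma 8

Doubly exponential decay is familiar from parallel peeling below the threshold for a core [16]. Here we must also handle long bridges, heavy-tailed degrees and cycles. We associate a random subgraph to each surviving node and bound the probability that this subgraph is present.

Put
$$\eta=\delta/16,\qquad\zeta=N^{-1/2-\eta},\qquad m=\lceil2/\eta\rceil,\qquad K_0=\max(32C_0,\,2m+2).$$
For large $N$, condition (H) gives $\max_id_i/N\le N^{-\eta}\zeta$. Define
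$$x_t=\max\bigl(2^{-(1+\delta)^t},\zeta\bigr),$$
so that $x_0=1/2$ and $x_{t-1}^{1+\delta}\le x_t$.

### B.1 The exploration

Fix the graph. We grow a subgraph $H$, initially a single node of $U_t$, by exploring that node at level $t$.

To explore a node $v\in U_s$ at level $s$, do nothing if $s=0$ or $d_v>1/x_{s-1}$. Otherwise, carry out the following three steps twice in succession.

1. Among the $(s-1)$-bridges from $v$ whose first link is not in $H$, choose one with probability proportional to its load.
2. Follow it, adding its links to $H$, until it ends or first meets a node already in $H$. Call the traversed path a *segment*, and call the latter event a *collision*.
3. If there was no collision, explore the endpoint at level $s-1$.

The whole exploration is aborted at the $m$-th collision. Every link that it adds is new.

When a bridge is chosen, $v$ has at most $m+1$ links in $H$. Since $\kappa_{s-1}(v)>K$, Lemma 5(b) shows that the admissible bridges have total load at least $K-m-1\ge K/2$. By the same lemma, the conditional probability of any particular segment of length $\ell$ is at most $2\mu^{\ell-1}/K$.

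Call the list of segments the *record* of the exploration. For each starting node in $U_t$, the probabilities of the records sum to one. Consequently
$$\mathbb E|U_t|\le\sum_{\text{records}}\mathbb P(H\text{ is present})\prod_{\text{segments}}\frac{2\mu^{\ell-1}}K. \tag{13}$$

### B.2 Summing over records

Bound the probability in Eq. (13) using (H), and sum over the labels of new nodes without requiring them to be distinct.

If $H$ has $q$ links, the nodes hit in its collisions can be chosen among the earlier nodes in at most $(q+1)^m\le C2^q$ ways. We absorb this by giving each link an extra factor $2$. Each interior node of a segment contributes $\sum_id_i^2/N\le C_0$. Summing over the length and interior of a segment therefore gives at most
$$\sum_{\ell\ge1}\frac2K\mu^{\ell-1}2^\ell C_0^{\ell-1}\le\frac8K\le\frac1{4C_0}.$$

There remain a factor $d_v$ at the start of the segment and a factor $d_y/N$ at its end $y$. For a collision we replace the latter by $\zeta$. This overestimates it by a factor of at least $N^\eta$.

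**Completed explorations.** Let $X_s$ be the resulting sum for one segment chosen at level $s+1$, together with the completed exploration that follows it, omitting the initial factor $d_v$. We show that $X_s\le x_s$. First,
$$X_0\le\frac{\zeta+C_0}{4C_0}\le x_0.$$
For $s\ge1$, put $D=1/x_{s-1}$. The segment ends in a collision, at a node where the exploration stops, or at a node from which two further segments start. By induction,
$$X_s\le\frac1{4C_0}\Bigl(\zeta+\frac1N\sum_{d_y>D}d_y+\frac{x_{s-1}^2}N\sum_{d_y\le D}d_y^3\Bigr)\le\frac{\zeta+2C_0x_{s-1}^{1+\delta}}{4C_0}\le x_s.$$
Summing over the starting node, the completed records contribute at most a constant times
$$\#\{v:d_v>1/x_{t-1}\}+\sum_vd_v^2x_{t-1}^2\le2C_0Nx_{t-1}^2.$$

**Aborted explorations.** Define $Y_s$ in the same way, for a segment in which, or in whose subsequent exploration, the abort occurs. Then $Y_0\le1$.

At an explored node $y$, the abort occurs either in the first branch, or in the second after the first has been completed. Also $d_yX_{s-1}\le1$ whenever $d_y\le D$. By induction,
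$$Y_s\le\frac1{4C_0}\Bigl(\zeta+\frac1N\sum_{d_y\le D}d_y^2(1+d_yX_{s-1})Y_{s-1}\Bigr)\le\frac{1+2C_0}{4C_0}\le1.$$
Summing over the starting node gives at most $2C_0N$. Each aborted record has exactly $m$ collisions, so we have overestimated its contribution by a factor of at least $N^{\eta m}\ge N^2$.

Adding the two contributions gives
$$\mathbb E|U_t|\le C\bigl(Nx_{t-1}^2+N^{-1}\bigr)\le C'\bigl(N\,4^{-(1+\delta)^{t-1}}+N^{-\delta/8}\bigr).\qquad∎$$
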